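# Frequency polygons with a fixed bin width: minimax rates for heavy-tailed autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a frequency polygon reveals about a density when its bin width is held fixed. For independent data, consistent nonparametric estimation is impossible. We consider a stationary first-order autoregression with an unknown coefficient, bounded away from $0$ and $\pm1$, and an unknown innovation density comparable to $(1+|x|)^{-1-\beta}$, $\beta\ge1$. If its $r$-th derivative is $O(|x|^{-1-\beta-r})$ for every $r$, the marginal density can be recovered from the polygon alone, and the minimax integrated mean squared error (IMSE) is $n^{-1/(1+\beta)+o(1)}$. If the bin of each site is recorded, a weighted bound on one derivative suffices, and the minimax IMSE lies between $n^{-1}e^{c\sqrt{\log n}}$ and $n^{-1}e^{C\sqrt{\log n}}$. This second result covers exponentially mixing random fields that are autoregressive along one axis. Both rates also hold for the mean squared uniform error. The lower bounds require the constants defining the classes to be large enough.

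**Keywords:** frequency polygon, random field, grouped data, minimax rate.

**Resumen**

Para autorregresiones de primer orden con coeficiente alejado de $0$ y $\pm1$ e innovaciones regulares de colas polinomiales, el polígono de frecuencias de anchura fija permite estimar la densidad marginal. Se obtienen el exponente minimax y la tasa correspondiente cuando se conoce el intervalo de cada sitio.

**Palabras clave:** polígono de frecuencias, campos aleatorios, datos agrupados, tasa minimax.

## 1 Introduction

The asymptotic theory of the frequency polygon lets the bin width tend to zero and seeks conditions under which dependence does no harm. Here we keep the width fixed, as it is when data arrive already grouped. The polygon then has a permanent bias. Does it nevertheless contain enough information to estimate the density, and how accurately? We answer this question for a nonparametric class built around the example in Section 2 of Carbon (2007), the first-order autoregression with Cauchy innovations.

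Let $\{X_{\mathbf i}\}$ be a strictly stationary real random field on $\mathbb Z^N$ with marginal density $f$. The sites with $1\le i_k\le n_k$ are sampled, and $\hat n=n_1\cdots n_N$. Limits are taken as $\min n_k\to\infty$ with bounded ratios $n_j/n_k$. For $N=1$ the sample size is written $n$. For fields we use Carbon's mixing condition with an exponential rate: for finite sets of sites $S,S'$,

$$\alpha(\mathcal B(S),\mathcal B(S'))\le L\min\{|S|,|S'|\}\,e^{-\operatorname{dist}(S,S')/L}.\tag{1}$$

Here $\mathcal B(S)=\sigma(X_{\mathbf i},\mathbf i\in S)$ and $\alpha$ is the strong mixing coefficient.

Along the first axis we suppose that $X_t=\theta X_{t-1}+e_t$, with $\theta$ bounded away from $0$ and $\pm1$ and an innovation density comparable to $(1+|x|)^{-1-\beta}$, $\beta\ge1$. Both are unknown. For $N=1$ and smooth tails, the minimax IMSE among all functions of the polygon is

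$$n^{-1/(1+\beta)+o(1)}.\tag{2}$$

For any $N$, under (1) and a bound on one derivative, the minimax IMSE among estimators that know the bin of each site lies between

$$\hat n^{-1}\exp\big(c\sqrt{\log\hat n}\big)\quad\text{and}\quad\hat n^{-1}\exp\big(C\sqrt{\log\hat n}\big).\tag{3}$$

The same rates hold for the mean squared uniform error. The classes are defined in Section 2, and their constants must be large enough for the lower bounds.

The expected polygon does not determine $f$, even within these classes. The information behind (2) lies in the polygon's fluctuations. An observation in a distant bin $j$ leaves an echo near $\theta^kj$, and the position of this echo relative to the mesh varies with $j$. About $n^{1/(1+\beta)}$ bins have expected count at least one, and (2) says that this number is the effective sample size.

With shrinking bins the polygon has IMSE of order $n^{-4/5}$; see Scott (1985), Carbon, Garel and Tran (1997) and Carbon (2007). The limit theorem of El Machkouri (2013) and the higher-order methods of Minnotte (1998) also use shrinking bins. With fixed bins and independent data $f$ is not identifiable; see Danisman, Jankowski and de Souza (2026). Bai et al. (2009) and Rásonyi (2016) treat parametric time series from ordered rounded data. Huang and Schneider (2009) fit linear systems to unordered exact data. Schick and Wefelmeyer (2007) estimate the marginal density of linear processes at the root-$n$ rate from exact data with four moments. We know of no earlier consistency result for nonparametric estimation from the fixed-bin counts of such a process, and no earlier form of (2) or (3).

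Several ideas are borrowed. The earlier observation acts like a dither signal (Gray and Stockham (1993)) or a regressor with large support (Lewbel (2000)). The smoothing effect of repeated convolution is used by Schick and Wefelmeyer. Our lower bounds use the splitting of Nummelin (1978) and the extraction of a binomial part, as in Davis and McDonald (1995).

Section 2 gives the assumptions and basic estimates. Sections 3 and 4 prove the two halves of (2), and Sections 5 and 6 those of (3).

The letters $c,C$ denote positive constants, uniform over the class considered. We write $\|u\|=\|u\|_2+\|u\|_\infty$ for functions on $\mathbb R$, and TV for total variation distance. A quantity is *negligible* if it is $O(\hat n^{-r})$ for every $r$. Auxiliary symbols are local to their section.

## 2 Preliminaries

A change of scale makes the bin width equal to 1. Put $I_j=[j,j+1)$, $Y_{\mathbf i}=\lfloor X_{\mathbf i}\rfloor$ and $p_j=P(Y_{\mathbf 0}=j)$. We call $Y_{\mathbf i}$ the label of the site. Let $\nu_j$ count the sampled sites with label $j$. The frequency polygon interpolates linearly the values $\nu_j/\hat n$ at the points $j+1/2$. Observing it is thus the same as observing $(\nu_j)$.

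Fix $\beta\ge1$, $L\ge2$ and constants $L_1,L_2,\dots$ Put $w(x)=(1+|x|)^{-1-\beta}$ and $X_t=X_{(t,0,\dots,0)}$.

**Assumption 1.** $X_t=\theta X_{t-1}+e_t$ with i.i.d. $e_t$ and $1/L\le|\theta|\le1-1/L$.

**Assumption 2.** The $e_t$ have a Lipschitz density $g$ with $w/L\le g\le Lw$ and $|g'|\le Lw$.

**Assumption 3.** $g$ is smooth and $|g^{(r)}(x)|\le L_r(1+|x|)^{-r}w(x)$ for all $r\ge1$.

Let $\mathcal S$ be the class of stationary sequences satisfying Assumptions 1–3. Let $\mathcal C_N$ be the class of stationary fields on $\mathbb Z^N$ satisfying Assumptions 1, 2 and (1).

**Example.** The Student density $g_0(x)\propto(1+x^2)^{-(1+\beta)/2}$ satisfies Assumptions 2 and 3 for suitable constants. For $\beta=1$ it is the Cauchy density. Its characteristic function is $\phi_0(\omega)=E\exp(-\omega^2/(2\chi^2_\beta))$, which increases with $\beta$. Hence $\phi_0(\omega)\ge e^{-|\omega|}$.

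Stationarity gives $X_t=\sum_{i\ge0}\theta^ie_{t-i}$, so

$$X_k=\theta^kX_0+Z_k,\qquad Z_k=\sum_{0\le i<k}\theta^ie_{k-i},\tag{4}$$

with $Z_k$ independent of $X_0$. Let $f_k,F_k,\Phi_k$ be the density, distribution function and characteristic function of $Z_k$. The index $k=\infty$ refers to $f,F,\Phi$, those of $X_0$.

**Lemma 2.1**

*(i) Let $\xi_0,\xi_1,\dots$ be independent with densities at most $\Lambda w$. If $a_0=1$ and $|a_i|\le(1-1/L)^{i-1}$ for $i\ge1$, then $\sum a_i\xi_i$ has density at most $C_\Lambda w$.*

*(ii) Under Assumptions 1 and 2, $cw\le f_k\le Cw$ and $|f_k^{(r)}|\le C(2L)^rL^{r^2/2}w$ for $1\le r\le k\le\infty$.*

*(iii) In $\mathcal S$, $|f_k^{(r)}(x)|\le C_r(1+|x|)^{-r}w(x)$ and $|\Phi_k(\omega)|+|\Phi_k^{(r)}(\omega)|\le C_r|\omega|^{-r}$ for all $r,k$ and $\omega\ne0$.*

**Proof.** In (i) and the first part of (iii), the range $|x|\le1$ is immediate. Fix $|x|\ge1$ and put $t_i=(1-\lambda)\lambda^i|x|/2$, where $0<\lambda<1$. Using a smooth cutoff, split the density of the $i$-th summand into a part supported in $|y|\le t_i$ and a part supported in $|y|\ge t_i/2$. The convolution of all the first parts vanishes near $x$.

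Expand according to the first index $i$ at which the second part is taken, and let all derivatives fall on that factor. Its $r$-th derivative is at most $C_r|a_i|^\beta t_i^{-1-\beta-r}$, with $r=0$ in (i) and $a_i=\theta^i$ in (iii). For $\lambda$ close to 1 these bounds sum to $C_r|x|^{-1-\beta-r}$. The Fourier bounds follow because $f_k^{(r)}$ and $(x^rf_k)^{(r)}$ are bounded in $L^1$.

In (ii), the lower bound follows from tightness and $w(x-y)\ge w(x)w(y)$. For the upper bounds, put one derivative on each of the first $r$ factors and apply (i), using $|g'|\le2Lw/\|w\|_1$. □

**Lemma 2.2** *Under Assumptions 1 and 2, the laws of $(X_s)_{s\ge t}$ for two starting values $x,x'$ at time 0 are within $C|\theta|^{t/2}|x-x'|^{1/2}$ in TV. The stationary joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge t}$ is within $C|\theta|^{t/2}$ of the product law. A field whose lines are independent copies of $(X_t)$ satisfies (1), possibly with a larger $L$.*

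**Proof.** By (4), the first distance is at most $\min\{1,\|g'\|_1|\theta|^t|x-x'|\}$. Integration gives the second claim.

For the third, cut $S\cup S'$ on each line into maximal consecutive groups from the same set. There are at most $2\min\{|S|,|S'|\}$ gaps between groups, each of length at least $\operatorname{dist}(S,S')$. Decouple the groups one gap at a time. □

We use two standard devices. The first is minimum distance estimation. Let a statistic $\hat S$ estimate a quantity $S(\theta,g)$ in a separable normed space. From a countable list of admissible pairs with dense images, choose the first $(\tilde\theta,\tilde g)$ minimizing the distance to $\hat S$ up to $1/\hat n$. Then

$$\|S(\tilde\theta,\tilde g)-S(\theta,g)\|\le2\|\hat S-S(\theta,g)\|+1/\hat n.\tag{5}$$

The estimator is the stationary density $\tilde f$ of this pair. A tilde will always refer to a second pair.

The second is the two-point bound (Tsybakov (2009), Chapter 2). If the data laws under two models are within $1/2$ in TV, every estimator has mean squared error at least $\|f-\tilde f\|_q^2/16$ in $L^q$ under one of them. We use $q=2$ and $q=\infty$.

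## 3 Estimation from the frequency polygon

In Sections 3 and 4, $N=1$ and

$$m=n^{1/(1+\beta)},\qquad B=\lceil\log^2n\rceil,\qquad R=n^\varepsilon,$$

where $\varepsilon>0$ is fixed and so small that $R^5\le m$. We write $x\preceq y$ if $|x|\le CR^Ky$, where $K$ depends only on $\beta$ and $C$ may depend on $\varepsilon$.

Let $\kappa$ be smooth, with $0\le\kappa\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Put $\psi_\omega(y)=\kappa(y/R)e^{\mathrm i\omega y}$. Define

$$M_T=\sum_{T\le j<2T}\nu_j,\qquad U(T,\lambda,\omega)=\sum_{T\le j<2T}\ \sum_l\nu_j\nu_l\,\psi_\omega(l-\lambda j)\tag{6}$$

for $T\in\{m,4m,R^2m\}$, $\lambda\in[(LR)^{-2},R^{-2}]$ and

$$\omega\in\Omega=\{\omega:\ \omega_0\le|\omega|\le R,\ \operatorname{dist}(\omega,2\pi\mathbb Z)\ge R^{-1/2}\}.$$

The constant $\omega_0\in(0,1)$ depends only on $\beta,L$ and is chosen in Lemma 3.3.

Let $P_T=P(T\le Y_0<2T)$, which is of order $T^{-\beta}$. Let $J_T$ have the law of $Y_0$ given this event. Put $V_k=Z_k+\theta^k\upsilon-\upsilon'$, where $\upsilon,\upsilon'$ are uniform on $[0,1]$ and $J_T,Z_k,\upsilon,\upsilon'$ are independent.

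For large $n$, at most one $k\ge1$ satisfies $|\theta^k-\lambda|\le\lambda/R$. Call it the *matching lag* and set

$$u(T,\lambda,\omega)=E\psi_\omega\big(V_k+(\theta^k-\lambda)J_T\big).$$

If there is no matching lag, set $u=0$.

**Lemma 3.1** *Uniformly in $\mathcal S$ and in $(T,\lambda,\omega)$, we have $EU/(nP_T)-u\preceq1/m$.*

**Proof.** Write

$$EU=\sum_{|k|<n}(n-|k|)\,E\big[1\{T\le Y_0<2T\}\,\psi_\omega(Y_k-\lambda Y_0)\big].$$

*Lags $|k|>B$.* By Lemma 2.2 the two labels may be taken independent, at negligible cost. Poisson summation shows that $\sum_l\psi_\omega(l-\lambda j)$ is negligible for $\omega\in\Omega$. Over the relevant $l$, the probability $p_l$ varies by at most $CR(\lambda T)^{-2-\beta}$. So each expectation is $\preceq P_T/(nm)$.

*Non-matching lags $|k|\le B$.* The lag 0 contributes nothing. For $k\ge1$, given $X_0$, the variable $Z_k$ must fall in an interval of length $CR$ at distance at least $\lambda T/(2R)$ from 0. This has probability $\preceq1/n$.

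For $k\le-1$, write $X_0=\theta^{|k|}X_k+Z$ with $Z$ independent of $X_k$. We need $Z\ge T/2$. Given $Z$, the variable $X_k$ must fall in an interval of length $CR$ at distance at least $c\lambda T$ from 0. In both cases the expectation is $\preceq P_T/n$.

*The matching lag.* Here $k\le B$. Put $\rho=\theta^k$ and $\tau=\rho-\lambda$. Given $Y_0=j$, the fractional part of $X_0$ has density $1+O(1/T)$, so we may take it uniform. Then $P(Y_k=l\mid Y_0=j)=H(l-\rho j)$, where $H$ is the density of $V_k$. By Poisson summation,

$$\sum_l\psi_\omega(l-\lambda j)H(l-\rho j)=\sum_{s\in\mathbb Z}e^{\mathrm i(\omega\tau-2\pi s\rho)j}\,E\Big[\kappa\Big(\frac{V_k+\tau j}R\Big)e^{\mathrm i(\omega-2\pi s)V_k}\Big].$$

Average over $j=J_T$. The term $s=0$ gives $u$. The terms with $|s|>1/(4\rho)\ge R^2/8$ have negligible sum, by repeated integration by parts.

For the other $s$, the frequency $\omega\tau-2\pi s\rho$ is at distance at least $c\rho$ from $2\pi\mathbb Z$, because $|\omega\tau|\le2\rho$. The expectation on the right has bounded variation in $j$. The weights $P(J_T=j)$ have supremum and variation $O(1/T)$. Summation by parts bounds each such term by $C/(\rho T)$, so their sum is $\preceq1/m$. □

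Take $\hat S=\big(U/m,\ (M_T/m)_T,\ (\nu_j/n)_j\big)$ and $S(\theta,g)=E\hat S$. The norm is the sum of the supremum norms of the first two components and the $\ell^1$ norm of the third.

**Lemma 3.2** *Uniformly in $\mathcal S$, $E\|\hat S-S(\theta,g)\|^2\preceq1/m$.*

**Proof.** By Lemma 2.2, the number of observations in a set of probability $\pi$ has variance at most $CnB\pi$ plus a negligible term. This handles $M_T$. It also handles the third component, since $\sum_{|j|\le n}p_j^{1/2}\le C\log n$ and $P(|Y_0|>n)\le C/n$.

The statistic $U$ is Lipschitz in $(\lambda,\omega)$ with constant $n^C$. After passing to a grid of $n^C$ points, it suffices to show that $\|U-EU\|_{L^q}\preceq m^{1/2}$ at each point, for every fixed $q$.

Let $U$ be a function of independent variables, and let $U_s$ be its value when the $s$-th is replaced by an independent copy. Theorem 2 of Boucheron et al. (2005) and Jensen's inequality give, for $q\ge2$,

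$$\|U-EU\|_{L^q}\le C_q\Big\|\Big(\sum_s|U-U_s|^2\Big)^{1/2}\Big\|_{L^q}.$$

Replace $X_t$ by $\sum_{i<B}\theta^ie_{t-i}$. Outside an event of negligible probability no label changes. Such events can be ignored, since $|U|\le n^2$.

Call a label *high* if it is at least $mR^{-3}$. Only high labels enter $U$, and each high bin has probability $\preceq1/n$. Split time into residue classes modulo $2B$ and apply Chernoff's bound. Outside a negligible event, every high bin holds $\preceq1$ observations.

Resampling $e_s$ changes at most $B$ labels. Hence $U-U_s\preceq\xi_s$, where $\xi_s$ indicates that one of these labels, old or new, is high. The $\xi_s$ are independent within residue classes and have mean $\preceq m/n$. So $\sum_s\xi_s\preceq m$ outside a negligible event, as required. □

**Lemma 3.3** *For two pairs in $\mathcal S$, put $d=\|S(\theta,g)-S(\tilde\theta,\tilde g)\|+1/m$. Then $\|f-\tilde f\|\preceq d$.*

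**Proof.** We may assume $d\le R^{-K'}$ for a large fixed $K'$, since otherwise the claim is trivial. As $nP_T\ge cmR^{-2\beta}$, Lemma 3.1 gives

$$u(T,\lambda,\omega)-\tilde u(T,\lambda,\omega)\preceq d.\tag{7}$$

Put $\chi(\omega)=Ee^{\mathrm i\omega\upsilon}$. For $|x|\le1$ and $|\omega|\ge\omega_0$,

$$E\psi_\omega(V_k+x)=e^{\mathrm i\omega x}\Psi(\omega)+\text{negligible},\qquad\Psi(\omega)=\Phi_k(\omega)\chi(\theta^k\omega)\chi(-\omega).\tag{8}$$

Indeed, by Lemma 2.1(iii), the $r$-th derivative of $\{1-\kappa((y+x)/R)\}H(y)$ has $L^1$ norm $O(R^{-r})$. By tightness we can take $\omega_0$ so small that always $|\Psi(\omega_0)|\ge1/2$.

*The slope.* Choose an even $k$ with $\rho=\theta^k\in[(LR)^{-2},R^{-2}]$, and take $\lambda=\rho$. By (7) and (8), $|\tilde u(R^2m,\rho,\omega_0)|\ge1/4$. So the second pair has a matching lag $\tilde k$. With $\tilde\rho=\tilde\theta^{\tilde k}$ and $\tau=\tilde\rho-\rho$, we get

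$$P\big(|\tilde V_{\tilde k}+\tau\tilde J_{R^2m}|\le R\big)\ge1/4.$$

Tightness now gives $|\tau|m\le2/R$. Thus (8) applies to both pairs when $T\in\{m,4m\}$, and

$$\Psi(\omega)-\tilde\Psi(\omega)\,Ee^{\mathrm i\omega\tau\tilde J_T}\preceq d.$$

At $\omega_0$, the imaginary parts of the expectations for these two values of $T$ differ by at least $c|\tau|m$. Hence $\tau m\preceq d$, and then $\Psi-\tilde\Psi\preceq d$ on $\Omega$.

*High frequencies.* On $\Omega$ we have $|\chi(\rho\omega)\chi(-\omega)|\ge cR^{-3/2}$, so $\Phi_k-\tilde\Phi_{\tilde k}\preceq d$ there. This extends to all $\omega_0\le|\omega|\le R/2$. For a missing $\omega$, use Lagrange extrapolation from the points $\omega+sR^{-1/2}\in\Omega$, $2\le s\le r+1$. By Lemma 2.1(iii) the error is $O(R^{-r/2})$, which is below $1/m$ for a large fixed $r$.

By (4), $\Phi(\omega)=\Phi_k(\omega)\Phi(\rho\omega)$, and similarly for the second pair. Also

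$$|\tilde\Phi(\rho\omega)-\tilde\Phi(\tilde\rho\omega)|\le C|\tau\omega|^{1/2}\preceq d,\qquad|\tilde\Phi_{\tilde k}(\omega)|\le2L/|\omega|.$$

With $A=\sup_{|\omega|\le\omega_0}|\Phi-\tilde\Phi|$, it follows that

$$|\Phi-\tilde\Phi|(\omega)\le CR^Kd+2LA/|\omega|,\qquad\omega_0\le|\omega|\le R/2.\tag{9}$$

Frequencies beyond $R/2$ make negligible contributions below, by Lemma 2.1(iii).

*Low frequencies.* Poisson summation gives

$$\sum_jp_je^{\mathrm i\omega j}=\sum_s\Phi(\omega+2\pi s)\,\chi(-\omega-2\pi s).$$

For $|\omega|\le\omega_0$ we have $|\chi(\omega)|\ge1/2$, and $|\chi(\omega+2\pi s)|\le\omega_0/|s|$ when $s\ne0$. Subtract the two identities and use (9). This gives $A/2\le CR^{K+1}d+C'\omega_0A$, where $C'$ depends only on $L$.

Take $\omega_0\le1/(4C')$. Then $A\preceq d$, and Fourier inversion and Plancherel's identity finish the proof. □

**Theorem 3.1** *For every $\eta>0$ there is an estimator $\tilde f$, depending on the data only through the frequency polygon with unit bins, such that*

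$$\sup_{\mathcal S}E\big(\|\tilde f-f\|_2^2+\|\tilde f-f\|_\infty^2\big)\le C_\eta\,n^{-1/(1+\beta)+\eta}.$$

**Proof.** Combine (5) with Lemmas 3.2 and 3.3, and take $\varepsilon$ small. □

## 4 Optimality of the rate for the frequency polygon

In this section $\theta=1/2$, and $f^a,\Phi^a$ refer to the stationary law for an innovation density $g_a$.

**Lemma 4.1** *If $L,L_1,L_2,\dots$ are large enough, then for all small $a\ge0$ there are densities $g_a$, with $g_0$ the Student density, satisfying Assumptions 2 and 3 and the following:*

- *$|g_a/g_0-1|+|f^a/f^0-1|\le Ca$;*
- *$f^a$ and $f^0$ have the same bin probabilities;*
- *$\|f^a-f^0\|_q\ge ca$ for $q=2,\infty$.*

**Proof.** Let $\zeta\ne0$ be a real Schwartz function with spectrum in $[-1,1]$. Put $v=(\zeta(x)\sin2\pi x)'$, which integrates to zero over each bin. Let $\hat v$ be its Fourier transform, and set $\Phi^a=\Phi^0+a\hat v$. The functions $\phi_0$ and $\Phi^0$ are positive, and smooth away from 0. For small $a$,

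$$\frac{\Phi^a(\omega)}{\Phi^a(\omega/2)}-\phi_0(\omega)=a\,\frac{\hat v(\omega)-\phi_0(\omega)\hat v(\omega/2)}{\Phi^a(\omega/2)}.$$

The right side is supported in a fixed compact set not containing 0, and is $O(a)$ in every $C^r$ norm. So $\Phi^a(\omega)/\Phi^a(\omega/2)$ is the transform of a density $g_a$ that differs from $g_0$ by a Schwartz function of size $O(a)$. The infinite product defining the stationary law telescopes to $\Phi^a$. Thus $f^a=f^0+av$. □

From now on $a=m^{-1/2}/R$. Choose a constant $\kappa>0$ such that both transition densities are at least $2\kappa$ on $I_0\times I_0$. When $X_{t-1},X_t\in I_0$, mark time $t$ with probability $\kappa/g_a(e_t)$. At a marked time, $X_t$ is uniform on $I_0$ and independent of the past. Unmarked steps have density

$$K_a(x,x')=g_a(x'-x/2)-\kappa1\{x,x'\in I_0\}.$$

This is of order $w(x'-x/2)$, and $K_a/K_0=1+O(a)$.

A *cycle* $\gamma$ is the word of labels from one marked time up to, but excluding, the next. Write $|\gamma|$ for its length and $\gamma_j$ for its number of letters $j$. Cycles are i.i.d., with law $\Pi_a$.

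Their lengths have exponential tails, uniformly in $a$. This follows from the drift bound $E|x/2+e_1|^{1/2}\le|x/2|^{1/2}+C$, since from any bounded set a mark occurs within two steps with probability bounded below (Meyn and Tweedie (1993), Chapter 15). Kac's formula and the bound on $K_a/K_0$ give

$$\sum_\gamma\Pi_a(\gamma)\gamma_j=\sum_\gamma\Pi_0(\gamma)\gamma_j=\frac{p_j}{\kappa p_0},\qquad|\Pi_a-\Pi_0|(\gamma)\le CaB\,\Pi_0(\gamma)\ \text{ if }|\gamma|\le B.\tag{10}$$

For a finite measure $\Lambda$ on words, let $\mathcal P(\Lambda)$ be the law of the total letter counts in a Poisson process of words with intensity $\Lambda$.

**Lemma 4.2** *If $\Lambda\ge\lambda\Pi_0/2$, then $\mathcal P(\Lambda)$ is the law of a vector $V+(\xi_j)$ with the following structure. There are Poisson variables $N_j$ with means at least $c\lambda w(j)$ such that, given $V$ and $(N_j)$, the $\xi_j$ are independent binomials with parameters $(N_j,1/2)$.*

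**Proof.** Put $l=\lfloor j/2\rfloor$ and compare the words $(0,l,v)$ and $(0,j,l,v)$, where $v$ is any continuation. After either prefix, the unnormalized density of the current value on $I_l$ is of order $w(j)$. So the two words have comparable probabilities, and their total over $v$ is of order $w(j)$. Each word belongs to at most three such pairs.

Thus $\Lambda$ dominates the intensity of the following construction, for small $c$. For each $j$, draw a Poisson process of words $(0,l,v)$ with intensity $c\lambda\Pi_0$, and insert the letter $j$ in each word with probability $1/2$. Let $N_j$ count these words and $\xi_j$ the insertions. Put all other letters, including those from the remaining intensity, in $V$. □

**Lemma 4.3** *The TV distance between $\mathcal P(\lambda\Pi_a)$ and $\mathcal P(\lambda\Pi_0)$ tends to 0, uniformly for $\lambda\le n$.*

**Proof.** Put $\lambda_j=\lambda w(j)$ and $D=\{j:\lambda_j\ge R\}$, so $|D|\le Cm$. Cycles longer than $B$ have negligible intensity, even when weighted by length. Call a cycle of length at most $B$ *ordinary* if all its letters lie in $D$, and *rare* otherwise.

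By (10), rare cycles have total intensity at most $C\sum_j\min\{nw(j),R\}\le CmR$. The squared Hellinger distance between their two Poisson processes is therefore at most $Ca^2B^2mR\to0$.

Let $\Xi$ be the restriction of $\lambda(\Pi_a-\Pi_0)$ to ordinary cycles, and put $\Lambda_t=\lambda\Pi_0+t\Xi$. It remains to compare $t=0$ with $t=1$. If $\mathsf T^\gamma$ denotes translation by $(\gamma_j)$, then

$$\frac d{dt}\mathcal P(\Lambda_t)=\sum_\gamma\Xi(\gamma)(\mathsf T^\gamma-1)\,\mathcal P(\Lambda_t).\tag{11}$$

Lemma 4.2 applies to $\Lambda_t$. Outside a negligible event, $N_j\ge c\lambda_j$ for all $j\in D$. Condition on $V$, on the $N_j$ and on the $\xi_j$ with $j\notin D$. It then suffices to bound the operator in (11) applied to $\mu=\bigotimes_{j\in D}\mu_j$, where $\mu_j$ is binomial $(N_j,1/2)$.

For $1\le s\le B$ and $|x-N_j/2|\le N_j^{1/2}\log n$,

$$\frac{\mu_j(x-s)}{\mu_j(x)}=\prod_{i=0}^{s-1}\frac{x-i}{N_j-x+1+i}=1+\frac{4s(x-N_j/2)}{N_j}+O\Big(\frac{B^3}{N_j}\Big).$$

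Other values of $x$ carry negligible mass. So, up to a negligible measure, the translate of $\mu_j$ by $s$ is $(1+r_{j,s})\mu_j$, where

$$r_{j,s}=sz_j+y_{j,s},\qquad|z_j|\le B\lambda_j^{-1/2},\qquad|y_{j,s}|\le B^4/\lambda_j,$$

and $z_j,y_{j,s}$ are centred under $\mu_j$. Up to a negligible measure, the quantity to be bounded is $(\sum_S\zeta_S)\mu$, summed over nonempty $S\subset D$, with

$$\zeta_S=\sum_{\gamma\supset S}\Xi(\gamma)\prod_{j\in S}r_{j,\gamma_j}.$$

Here $\gamma\supset S$ means that $\gamma$ contains every letter of $S$. The $\zeta_S$ are orthogonal in $L^2(\mu)$.

Let $\pi(S)$ be the $\lambda\Pi_0$-mass of the ordinary cycles containing $S$. By (10), for $j\in S$ in the first inequality,

$$\pi(S)\le C\lambda_j,\qquad\sum_{S\ni j,\ |S|=s}\pi(S)\le CB^{s-1}\lambda_j.$$

For $|S|=s\ge2$ we obtain

$$\zeta_S^2\le Ca^2B^2(4B^4)^s\frac{\pi(S)^2}{\prod_{j\in S}\lambda_j}\le Ca^2B^2(4B^4)^sR^{2-s}\frac{\pi(S)}{\lambda_{\min S}}.$$

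These bounds sum to at most $Ca^2B^{11}m$.

For $S=\{j\}$, the part of $\zeta_S$ involving $y$ is at most $CaB^5$. The other part is $z_j\sum_\gamma\Xi(\gamma)\gamma_j$. The two means in (10) agree, so the sum over ordinary cycles is minus the corresponding sum over all other cycles. Its modulus is thus at most $CaBu_j$ plus a negligible term, where

$$u_j=\lambda\sum_{\gamma\text{ rare}}\Pi_0(\gamma)\gamma_j\le C\lambda_j,\qquad\sum_ju_j\le CBmR.$$

Altogether, $\|\sum_S\zeta_S\|^2_{L^2(\mu)}\le Ca^2B^{11}mR=CB^{11}/R\to0$. Integrate (11) over $t$. □

**Theorem 4.1** *Suppose that $L$ and each $L_r$ are large enough, in terms of $\beta$ and $r$. For every $\eta>0$, for $q=2,\infty$ and for large $n$,*

$$\inf_{\tilde f}\sup_{\mathcal S}E\|\tilde f-f\|_q^2\ge n^{-1/(1+\beta)-\eta},$$

*where the infimum is over all estimators based on the frequency polygon with unit bins.*

**Proof.** Start both chains uniformly on $I_0$. Let $\tau(n')$ be the TV distance between the laws of the counts of their first $n'$ labels. For $n'\le m$, Pinsker's inequality applied to the whole path gives $\tau(n')\le Ca\sqrt m\to0$.

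For $m<n'\le n$, first run an independent Poisson number of cycles, with mean $\kappa p_0(n'-n'^{2/3})$. By Chebyshev's inequality, their total length lies in $[n'-2n'^{2/3},n']$ with probability $1-o(1)$. This length is a function of their counts, and the chain then starts afresh. By Lemma 4.3,

$$\tau(n')\le o(1)+\max_{n''\le2n'^{2/3}}\tau(n'').$$

A bounded number of iterations reaches the range $n''\le m$. Hence $\max_{n'\le n}\tau(n')\to0$.

For the stationary chains, the words preceding the first mark have laws within $O(aB)+o(1)$ in TV. So the TV distance between the laws of the two polygons tends to 0. The two-point bound gives a risk of at least $ca^2=cn^{-1/(1+\beta)-2\varepsilon}$. □

**Example 4.1.** For Cauchy-type tails, as in Carbon's example, the minimax IMSE from the polygon is $n^{-1/2+o(1)}$.

**Remark 4.1.** Dependence is essential. For $\theta=0$, the densities $g_0$ and $g_0+av$, with $v$ from Lemma 4.1 and a fixed small $a$, give the same law to the entire sequence of labels.

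## 5 Estimation from the binned random field

Now $N\ge1$, and the label of each sampled site is observed. Let $k$ be even and $\rho=\theta^k$, so $L^{-k}\le\rho\le e^{-k/L}$. For $0\le j\le L^k$ and $l\in\mathbb Z$, put

$$Q(j,l)=E\big[1\{Y_0=j\}\big(1\{Y_k<l\}-1\{l>0\}\big)\big]=\int_{I_j}f(x)\big(F_k(l-\rho x)-1\{l>0\}\big)\,dx.$$

Let $S(\theta,g)\in\ell^2$ consist of these numbers and the $p_j$ with $0\le j\le L^k$.

**Lemma 5.1** *Let two pairs satisfy Assumptions 1 and 2, and put $\varepsilon=\|S(\theta,g)-S(\tilde\theta,\tilde g)\|$. For large even $k$,*

$$\|f-\tilde f\|\le e^{Ck}\varepsilon+e^{-ck^2}.$$

**Proof.** Assume $\tilde\rho\le\rho$. Put $\sigma=1-\tilde\rho/\rho$, $\Delta_k=F_k-\tilde F_k$ and $\Delta=F-\tilde F$. Define

$$[u]^2=\sum_l\sup_{[l,l+1]}u^2,\qquad|u|_*=[u]+\sup_x\frac{|u(x)|}{w(x)+w(1/\rho)},\qquad u^\sharp(x)=\sup_{|y-x|\le2}|u(y)|.$$

We use three elementary facts.

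(a) $\|u\|\le2|u|_*$ and $|u|_*\le e^{Ck}[u]$.

(b) The norm $|\cdot|_*$ grows by at most a constant factor under $u\mapsto u^\sharp$, under $u\mapsto u(\cdot/t)$ with $0<t\le1$, and under convolution with a probability $\mu$ satisfying $w*\mu\le Cw$.

(c) The functions $w$ and $(1+|x|/\rho)^{-\beta}$ have norm at most $C$. For the latter, use $\beta\ge1$ and split the range of $|x|$ at $1$ and $1/\rho$.

Put $D=|\Delta'|_*+|\Delta_k'|_*$, which is bounded, and $\mathcal E=e^{Ck}\varepsilon+\rho D$.

*Step 1: $\sigma+|\Delta_k|_*\le C\mathcal E$.* For $0\le j\le1/\rho$,

$$\begin{aligned}(Q-\tilde Q)(j,l)={}&\int_{I_j}f(x)\{F_k(l-\rho x)-\tilde F_k(l-\tilde\rho x)\}\,dx\\&+(p_j-\tilde p_j)\big(\tilde F_k(l-\tilde\rho j)-1\{l>0\}\big)\\&+\int_{I_j}\Delta'(x)\{\tilde F_k(l-\tilde\rho x)-\tilde F_k(l-\tilde\rho j)\}\,dx.\end{aligned}$$

The second term is at most $C\varepsilon/(1+|l|)$ in modulus, and the third at most $C\rho Dp_jw(l)$. Given $s\in[0,1]$, take $j=\lfloor s/\rho\rfloor$. Divide by $p_j\ge e^{-Ck}$ and apply the mean value theorem to the first integral. For some $s'\ge0$ with $|s'-s|\le\rho$,

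$$\Big|\Delta_k(l-s)-\int_{l-s'}^{l-s'+\sigma s'}\tilde f_k\Big|\le e^{Ck}\varepsilon_l+C\rho Dw(l)+\rho(\Delta_k')^\sharp(l),\tag{12}$$

where $\varepsilon_l$ does not depend on $s$ and $\sum_l\varepsilon_l^2\le C\varepsilon^2$. As a step function of $l-s$, the right side has norm at most $C\mathcal E$.

Both $(l,s)=(0,0)$ and $(l,s)=(1,1)$ involve $\Delta_k(0)$. The integral is at most $C\sigma\rho$ in the first case and at least $c\sigma$ in the second. Hence $\sigma\le C\mathcal E$. In general the integral is at most $C\sigma w(l)$, so (12) proves the step.

We may now assume $\sigma\le1/2$. Otherwise $e^{Ck}\varepsilon\ge c$ and the lemma is trivial.

*Step 2: $|\Delta|_*\le Ck^2\mathcal E+e^{-ck^2}$.* The variable $X_0$ has the law of $\sum_{i\ge0}\rho^iZ^{(i)}$, with independent copies $Z^{(i)}$ of $Z_k$. Dropping the terms $i\ge k$ changes its distribution function by at most $C\min\{\rho^{k/2},(1+|x|)^{-1}\}$. By (a), this has norm at most $e^{-ck^2}$. The same holds for the second pair.

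Exchange the remaining summands one at a time. The $i$-th exchange changes the distribution function by

$$\Delta_k(x/\rho^i)+\{\tilde F_k(x/\rho^i)-\tilde F_k(x/\tilde\rho^i)\}$$

convolved with the law of the other summands. That law is admissible in (b), by Lemma 2.1(i). The term in braces vanishes for $i=0$, and is otherwise at most $Ci\sigma(1+|x|/\rho)^{-\beta}$ in modulus. Sum over $i<k$, using (b), (c) and Step 1.

*Step 3: interpolation.* Markov's inequality states that a polynomial $P$ of degree $r$ satisfies $|P'|\le(2r^2/h)\sup|P|$ on an interval of length $h$. Applied to a Taylor polynomial, it gives, for $h\le1$,

$$|u'|\le\frac{2r^2}h\Big(u^\sharp+h^{r+1}(u^{(r+1)})^\sharp\Big).$$

Take $u=\Delta_k$ and $u=\Delta$, with $h=\sqrt\rho$ and $r=\lfloor k/(2L\log L)\rfloor$. By Lemma 2.1(ii),

$$h^r|u^{(r+1)}|_*\le C\big(2Le^{-k/(4L)}\big)^r\le e^{-ck^2}.$$

Therefore $D\le Ck^4\rho^{-1/2}(e^{Ck}\varepsilon+\rho D)+e^{-ck^2}$. For large $k$ we have $Ck^4\rho^{1/2}\le1/2$, and (a) concludes the proof. □

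**Theorem 5.1** *There is an estimator $\tilde f$, based on the labels of the sampled sites, such that for large $\hat n$*

$$\sup_{\mathcal C_N}E\big(\|\tilde f-f\|_2^2+\|\tilde f-f\|_\infty^2\big)\le\hat n^{-1}\exp\big(C\sqrt{\log\hat n}\big).$$

**Proof.** Take $k=2\lceil K\sqrt{\log\hat n}\,\rceil$, with $K$ so large that $e^{-ck^2}\le1/\hat n$. Estimate $p_j$ and $Q(j,l)$, $|l|\le\hat n$, by averages over the sites with $i_1\le n_1-k$. Estimate the other $Q(j,l)$ by 0.

Each average has variance at most $C(\log\hat n)^{2N}/\hat n$ times the modulus of its mean, plus a negligible term. To see this, bound covariances by the variance up to distance $\log^2\hat n$, and use (1) beyond. Since $\sum_j|Q(j,l)|\le C/(1+|l|)$,

$$E\|\hat S-S(\theta,g)\|^2\le C(\log\hat n)^{2N+1}/\hat n.$$

Apply (5) and Lemma 5.1. □

## 6 Optimality of the rate for the binned random field

Translate the process so that the bins become $I_j=[j-1/2,j+1/2)$. This changes only the constant in Assumption 2. Let $\theta=1/q$, where $q$ is an even integer chosen at the end. In the next two lemmas the constants depend on $\beta$ but not on $q$.

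For a large integer $d$, take

$$r=4d,\qquad\eta=\frac{q^{-d}}{16},\qquad h=\frac\eta{r+1},\qquad q^{-4d}\le p\le q^{-3d}.\tag{13}$$

Let $s_\pm$ be the density of $h(\epsilon_1+\dots+\epsilon_r+V)$. Here the $\epsilon_i$ are uniform signs conditioned to have product $\pm1$, and $V$ is independent and triangular on $[-1,1]$. These densities are supported in $[-\eta,\eta]$ and have characteristic functions

$$\psi(h\omega)\{\cos^r(h\omega)\pm\sin^r(h\omega)\},\qquad\psi(u)=\Big(\frac{\sin(u/2)}{u/2}\Big)^2.$$

In particular, their moments of order less than $r$ agree.

Put $g_\pm=(1-p)g_0+ps_\pm$, with stationary densities $f^\pm$. For large $d$ we have $p\le h^2$, so Assumption 2 holds with a constant depending only on $\beta$.

**Lemma 6.1** *There is $c_1>0$ such that $|f^+(0)-f^-(0)|^2$ and $\|f^+-f^-\|_2^2$ are both at least $cq^d(c_1p)^{2d}$.*

**Proof.** Let $\phi_\pm$ be the characteristic functions of $g_\pm$, and $\Phi^\pm(\omega)=\prod_{k\ge0}\phi_\pm(\theta^k\omega)$. They are real and $|\phi_-|\le\phi_+$, so $\Phi^+-\Phi^-\ge0$ everywhere.

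For $\pi/6\le h\omega\le\pi/4$ all factors are nonnegative, and

$$\Phi^+(\omega)-\Phi^-(\omega)\ge(\phi_+-\phi_-)(\omega)\prod_{k\ge1}\phi_+(\theta^k\omega).$$

The first factor is at least $p2^{-r}$. On $[0,1]$ we have $\psi(u)\cos^ru\ge e^{-(r+1)u}$. Hence the factors $1\le k<d$ have product at least $p^{d-1}e^{-(r+1)}$. For $k\ge d$ we have $\phi_+(\theta^k\omega)\ge e^{-\theta^k\omega}$, so these factors have product at least $e^{-32(r+1)}$.

Thus $\Phi^+-\Phi^-\ge(c_1p)^d$ on an interval of length at least $q^d$. Use Fourier inversion and Plancherel's identity. □

**Lemma 6.2** *Start both chains uniformly on $I_0$. There is $C_1$ such that, for large $d$, the Kullback–Leibler divergence between the laws of their first $n$ labels is at most $Cn\gamma^2$, where $\gamma=(C_1p)^d$.*

**Proof.** Put $\mu(j,l)=\kappa g_0(l-\theta j)$, with $\kappa>0$ so small that

$$K(x,x'):=(1-p)g_0(x'-\theta x)-\mu(j,l)\ge\mu(j,l)\quad\text{on }I_j\times I_l.$$

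In each variable, $K$ extends analytically to the complex $1/2$-neighbourhood of the bin, with modulus at most $C\mu(j,l)$. For labels $y_0,\dots,y_\ell$ define

$$W_\pm(y_0,\dots,y_\ell)=\int_{I_{y_0}\times\dots\times I_{y_\ell}}\ \prod_{t=1}^\ell\{K(x_{t-1},x_t)+ps_\pm(x_t-\theta x_{t-1})\}\,dx.$$

We first show that

$$|\log(W_+/W_-)|\le\ell\gamma.\tag{14}$$

Change the signs one at a time. Fix a step $t$ and arbitrary signs at the other steps. Let $W$ be the smaller of the two resulting integrals. It suffices to show that they differ by at most $\gamma W$.

Expand the product. Only terms with a factor $s_\pm$ at step $t$ matter. Group them by the maximal run of such factors containing $t$. If this run occupies steps $u+1,\dots,u+i$, the group equals

$$p^i\,E\int A_0(x)A_1(x_{u+i})\,1\{x_v\in I_{y_v},\ u\le v\le u+i\}\,dx.\tag{15}$$

Here $x_u=x$ and $x_v=\theta x_{v-1}+S_v$, where the $S_v$ are independent with the appropriate densities $s_\pm$.

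The functions $A_0,A_1$ collect the steps before and after the run. Each is either 1 or a positive mixture of sections of $K$. So it extends analytically to the $1/2$-neighbourhood of its bin, with modulus at most $C$ times its infimum on the bin. Call these infima $a_0,a_1$.

If (15) is nonzero for either sign, then $|y_v-\theta y_{v-1}|\le2$ along the run. Using $K$ at those steps instead shows that $W\ge c^ia_0a_1$. In all cases (15) is at most $Cp^ia_0a_1$.

For $i\le d$ there is further cancellation. The constraint at time $v$ confines $x$ to an interval with endpoints

$$q^{v-u}(y_v\pm1/2)-\sum_{u<v'\le v}q^{v'-u}S_{v'}.$$

Since $q$ is even, the numbers $q^{v-u}(y_v\pm1/2)$ are distinct multiples of $1/2$. The sums have modulus at most $2q^i\eta\le1/8$. So the order of the endpoints does not depend on the values $S_v\in[-\eta,\eta]$.

Fix all $S_v$ except $S_t=z$. The domain of integration is either always empty, or an interval whose endpoints are affine in $z$ with slopes at most $q^i$ in modulus. The inner integral in (15) therefore extends analytically to $|z|\le q^{-i}/4$, with modulus at most $Ca_0a_1$.

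On $[-\eta,\eta]$ it differs from its Taylor polynomial of degree $r-1$ by at most

$$Ca_0a_1q^{-(d-i)r}\le Ca_0a_1p^{d-i}.$$

The polynomial has the same mean under $s_+$ and $s_-$. At most $i$ runs of length $i$ contain $t$, so the total difference is at most

$$W\sum_{i\ge1}iC^ip^{\max(i,d)}\le(C_1p)^dW.$$

This proves (14).

Now mark time $t$ with probability $\mu(Y_{t-1},Y_t)/g_\pm(e_t)$, count the initial time as marked, and reveal the marks. This can only increase the divergence. At a marked time, $X_t$ is conditionally uniform on its bin.

Suppose the last mark was $\ell$ steps ago, with labels $y_0,\dots,y_\ell$ since then. The next label is $l$ and marked with probability $\mu(y_\ell,l)$ under both models. It is $l$ and unmarked with probability

$$W_\pm(y_0,\dots,y_\ell,l)/W_\pm(y_0,\dots,y_\ell).$$

By (14), the two conditional laws have log-ratio at most $\delta=(2\ell+1)\gamma$ in modulus. Their symmetrized divergence is then at most $2\delta^2$. Since $\sum_l\mu(j,l)\ge c$ for all $j$, the age $\ell$ has a geometric tail. The chain rule for divergence completes the proof. □

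**Theorem 6.1** *If $L$ is large enough in terms of $\beta$, then for large $\hat n$ every estimator based on the labels of the sampled sites satisfies*

$$\sup_{\mathcal C_N}E\|\tilde f-f\|_2^2\ge\hat n^{-1}\exp\big(c\sqrt{\log\hat n}\big).$$

*The same bound holds for $\sup_{\mathcal C_N}E\|\tilde f-f\|_\infty^2$.*

**Proof.** Fix an even $q$ with $qc_1^2\ge eC_1^2$. Take $d=\lfloor\{\log\hat n/(7\log q)\}^{1/2}\rfloor$, and define $p$ by $\hat n\gamma^2=c_2$, a small constant. Then $p=q^{-(7/2+o(1))d}$, so (13) holds.

Consider the two fields with independent lines and innovation densities $g_\pm$. By Lemma 2.2 they belong to $\mathcal C_N$ for large $L$. The same lemma lets us start every line uniformly on $I_0$ at time $-n_1$, at a total TV cost $O(\hat nq^{-n_1/2})=o(1)$.

By Lemma 6.2, the divergence between the two label laws is then at most $C\hat n\gamma^2=Cc_2$. For small $c_2$, Pinsker's inequality shows that the original label laws are within $1/2$ in TV.

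By Lemma 6.1, the squared distance between $f^+$ and $f^-$, in either norm, is at least $ce^d\gamma^2=cc_2e^d/\hat n$. The two-point bound gives the result. □

**Remark 6.1.** Each lower bound uses a single value of $\theta$, so it persists when $\theta$ is given to the statistician. We have not determined the $o(1)$ in (2) or the best constant in the exponent of (3), and (2) is proved only for $N=1$. We make no claim about the computational cost of the minimum distance estimators.
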